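# No poly(d)·t^(−c) Worst-Case Last-Iterate Rate for Extragradient and Smooth Predictive Regret Matching⁺ in Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient RM⁺ (ExRM⁺) and Smooth Predictive RM⁺ (SPRM⁺) converge in the last iterate in every two-player zero-sum matrix game. In $d\times d$ games of unit operator norm, their best iterate has duality gap $O(d/\sqrt t)$. We show that their last iterate has no comparable guarantee.

Consider either algorithm without restarts, with a constant step size between $1/\mathrm{poly}(d)$ and $1$. For every $c>0$ and all large $T$, there are a game with $O_c(\log T)$ actions and a nearly uniform initial point such that the gap is at most $1/T$ for the first $T$ iterations and later reaches $T^{-c}$. Hence no bound $\mathrm{poly}(d)\,t^{-c}$, or even $2^{o(d)}t^{-c}$, holds uniformly over games and initial points. The proof uses the normalization of the regret vectors to drive a resonant cascade from slow to fast singular directions of the payoff matrix.

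## 1 Introduction

Regret Matching⁺ (RM⁺) is a standard component of large-scale game solvers. Its guarantees concern the average strategy, although it is often the current strategy that one wants to deploy. For the extragradient (EG) and optimistic gradient (OG) methods, the current strategy is well understood. Its duality gap is $O(1/\sqrt t)$ from every initial point, with no dependence on a condition number [Cai, Oikonomou and Zheng, 2022].

Less is known about ExRM⁺ and SPRM⁺, the RM⁺ analogues of these methods due to Farina et al. [2023]. Cai et al. [2025a] proved asymptotic last-iterate convergence, an $O(1/\sqrt t)$ best-iterate rate, and a game-dependent linear rate with restarts. They asked for concrete rates without restarts. The natural conjecture is that the best-iterate rate extends to the last iterate, as it does for EG and OG.

We refute this conjecture for every positive exponent. Our **main results** concern both algorithms, without restarts and with constant step sizes in $[1/\mathrm{poly}(d),1]$.

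1. **A late rebound of the duality gap.** For every $c>0$ and large $T$, there is a game with $O_c(\log T)$ actions, and a nearly uniform initial point, for which the gap stays below $1/T$ until iteration $T$ and then reaches $T^{-c}$ (Theorem 1). The equilibrium is unique and fully mixed, and no projection is active up to the rebound.

2. **No uniform polynomial rate.** No last-iterate bound $2^{o(d)}t^{-c}$ holds for all $d\times d$ games of unit operator norm and all initial points (Corollary 1).

**Technical contribution.** Near a fully mixed equilibrium, each singular direction of the game behaves like an oscillator. Under EG these oscillators are independent. Under ExRM⁺ and SPRM⁺, normalization couples an oscillator of frequency $\omega$ to those of frequency $2\omega$. We use this coupling to build a block that doubles the frequency of a pulse many times, stores the result, and releases a much shorter copy of the pulse. The frequency gain is exponential in the number of doublings, while the energy loss is only polynomial. We then concatenate logarithmically many blocks.

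**Related work.** Golowich et al. [2020] proved an $\Omega(1/\sqrt t)$ last-iterate lower bound for a class of methods containing EG. The closest negative results are those of Cai et al. [2024, 2025b]. They rule out uniform last-iterate rates for optimistic follow-the-regularized-leader, and separate the best and last iterates of optimistic multiplicative weights. Their $2\times2$ examples exploit the memory of past losses near the boundary of the simplex, whereas our trajectories stay near its center.

Meng et al. [2025], Zhang et al. [2025] and Sullins and Kash [2026] give best-iterate rates for further RM⁺ variants. Li and Huang [2026] give local linear rates for scale-invariant variants, and the linear part of our Lemma 2 parallels their linearization.

Several ideas come from other fields. Our doubling chain is a complex form of the dyadic model [Desnyansky and Novikov, 1974; Katz and Pavlović, 2005]. Embedding a designed resonant system follows Colliander et al. [2010], and using delayed, abrupt energy transfers follows Tao [2016]. The storage step is modeled on chirped pulse compression [Strickland and Mourou, 1985] and photon echoes.

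## 2 Preliminaries on Regret Matching⁺

**Notation.** We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For complex vectors, $a\cdot b=\sum_i a_ib_i$, without conjugation. The Fourier transform is $\hat f(r)=\int f(\tau)e^{-ir\tau}d\tau$.

We study $\min_x\max_y x^\top Ay$, where $A\in\mathbb R^{d\times d}$, over the product $\mathcal Z$ of two simplices. Let
$$\mathrm{DualityGap}(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i .$$
For $z=(u,v)$, put $S_x=\mathbf 1^\top u$, $S_y=\mathbf 1^\top v$ and $(x,y)=g(z)=(u/S_x,v/S_y)$. The regret operator and its scaled negative are
$$F(z)=\big(Ay-(x^\top Ay)\mathbf 1,\ -A^\top x+(x^\top Ay)\mathbf 1\big),\qquad G=(G_x,G_y)=-\eta F .$$

**The algorithms.** Let $\Pi$ be the projection onto $\mathcal Z_\ge=\{z\ge0:S_x,S_y\ge1\}$, and let $z^{\rm init}\in\mathcal Z$.

- **ExRM⁺:** $z^0=z^{\rm init}$, $\;z^{t+1/2}=\Pi(z^t+G(z^t))$, $\;z^{t+1}=\Pi(z^t+G(z^{t+1/2}))$.
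- **SPRM⁺:** $z^{-1}=w^0=z^{\rm init}$, $\;z^t=\Pi(w^t+G(z^{t-1}))$, $\;w^{t+1}=\Pi(w^t+G(z^t))$.

We use one known stability result.

**Lemma 1** (from Facchinei and Pang [2003, Lemma 12.1.10] and Wei et al. [2021, Lemma 1]). *Replace $\mathcal Z_\ge$ by a closed convex set containing $z^{\rm init}$ and $z^\star$, on which $G$ is $\frac18$-Lipschitz and $\langle G(z),z-z^\star\rangle\le0$. Then every point generated by either algorithm is within $3\|z^{\rm init}-z^\star\|$ of $z^\star$.*

The two components of $F$ are orthogonal to $x$ and $y$, respectively. Hence, if all entries of $x$ and $y$ are at least $1/(2d)$,
$$\tfrac12\,\mathrm{DualityGap}(g(z))\le\|F(z)\|\le(2d)^{3/2}\,\mathrm{DualityGap}(g(z)).\tag{1}$$

## 3 Regret Dynamics Near a Fully Mixed Equilibrium

In this section we derive a quadratic recursion for the instantaneous regrets. The proof is in Appendix A.

Let $\eta A=\sum_\alpha\omega_\alpha U_\alpha V_\alpha^\top$ be a singular value decomposition, and call each index $\alpha$ a *mode*. Suppose that $z^\star=(x^\star,y^\star)\in\mathcal Z$ satisfies $A^\top x^\star=Ay^\star=0$. The *free run* is the algorithm with $\Pi$ omitted. Define
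$$\ell_\alpha=\langle U_\alpha,\mathbf 1\rangle-i\langle V_\alpha,\mathbf 1\rangle,\qquad b_\alpha(z)=S_x^{1/4}S_y^{3/4}\langle U_\alpha,G_x\rangle+iS_x^{3/4}S_y^{1/4}\langle V_\alpha,G_y\rangle,$$
$$\mathcal B_\alpha(b)=\tfrac14\operatorname{Re}(\bar\ell\cdot b)\,\bar b_\alpha-\ell_\alpha\operatorname{Re}(b\cdot b).$$

Let $h_t=(S_xS_y)^{-1/2}$, evaluated at $z^t$. For ExRM⁺, put $\lambda(r)=1+ir-r^2$ and $b^t=b(z^t)$. For SPRM⁺, put $\lambda_\pm(r)=ir+\frac12(1\pm\sqrt{1-4r^2})$, $\lambda=\lambda_+$, and
$$b^t_\alpha=b_\alpha(z^t)-\lambda_-(h_t\omega_\alpha)\,b_\alpha(z^{t-1}).$$
In both cases, $|\lambda(r)|\le1$ and $\lambda(r)=1+ir+O(r^2)$ for small real $r$.

In the next lemma, $O(\cdot)$ hides polynomial factors in $d$, and $\delta$ decays faster than every power of $1/d$.

**Lemma 2 (Regret recursion).** *Suppose that $\|z^{\rm init}-z^\star\|=O(\delta)$ and all $\omega_\alpha=O(\delta^5)$. Then the free run stays within $O(\delta)$ of $z^\star$. If also $\|G(z^i)\|\le W=O(\delta^5)$ for all $i\le t$, then:*

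1. *$b^t=b(z^t)+O(\delta^5W)$, $\;\|G(z^t)\|=\|b^t\|+O(\delta W)$, and $|b^t_\alpha|=O(\delta(\omega_\alpha+W))$;*
2. *$b^{t+1}_\alpha=\lambda(h_t\omega_\alpha)\,b^t_\alpha+\mathcal B_\alpha(b^t)+O(\delta W^2)$.*

## 4 A Resonant Cascade

We now design the system that this recursion will simulate. Proofs for this section are in Appendix B.

### 4.1 The System

Fix a large integer $n$. With a large absolute constant $C_0$, set
$$R=2^{n-1},\quad L=n^3,\quad P=L^3,\quad \mu=R/L^2,\quad\kappa=P^{-5},\quad\zeta=e^{-L},\quad\beta=R^{-C_0},\quad\beta_k=\beta^{8(k-2)}.$$
In this section and Appendix B, $C$ and $O(\cdot)$ refer to absolute constants. The symbol $\Lambda$ denotes any quantity of size $e^{O(n^2)}=e^{o(L)}$.

**Memories.** Let $d\nu=d\Delta/(\pi(1+\beta_{n+1}^2\Delta^2))$, so that
$$\int e^{i\Delta r}d\nu=\beta_{n+1}^{-1}e^{-|r|/\beta_{n+1}}.$$
Divide a long interval into $M=M(n)$ short cells, with midpoints $\Delta_\alpha$ and masses $\nu_\alpha$. For $\chi\in\mathbb C^M$, put $K_\chi(r)=\sum_\alpha\nu_\alpha\chi_\alpha e^{i\Delta_\alpha r}$. Choose the cells so that every measurable function $\chi$ with $|\chi|\le1$, identified with its vector of $\nu$-averages over the cells, satisfies
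$$\Big|K_\chi(r)-\int\chi(\Delta)e^{i\Delta r}d\nu\Big|\le\zeta/2\qquad(|r|\le4P).\tag2$$

A *design* is an element of the nonempty compact convex set
$$\mathcal D=\{\chi\in\mathbb C^M:\ \max_\alpha|\chi_\alpha|\le\tfrac12,\ \ |K_\chi(r)|\le\zeta\text{ for }|r|\le7P/4\}.$$
Given a design, let
$$e_\alpha=\tfrac1{\sqrt2}\Big(r_\alpha(1,i)+\tfrac{\chi_\alpha}{2r_\alpha}(1,-i)\Big),\qquad r_\alpha=\Big(\tfrac12+\tfrac12\sqrt{1-|\chi_\alpha|^2}\Big)^{1/2}.$$
Then $\|e_\alpha\|=1$ and $e_\alpha\cdot e_\alpha=\chi_\alpha$. Put $\mathbf e=(\sqrt{\nu_\alpha}e_\alpha)_\alpha\in\mathbb C^{2M}$.

**Blocks.** Each block $j=1,\dots,N+1$ has complex variables $c_1,\dots,c_n$, a memory $m\in(\mathbb C^2)^M$, and a design $\chi^j$. Block $0$ has only a memory, with $\mathbf e=0$.

Let $s_1=0$ and $s_{j+1}=s_j+(P+L)\mu^{-j}$ for $j\ge0$. Block $j$ has local time $\tau_j=\mu^j(s-s_j)-L$. *Stage $j$* is the interval $s\in[s_j,s_{j+1}]$, that is, $\tau_j\in[-L,P]$. In its local time, each block obeys
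$$\begin{aligned}
c_1'&=P\,m^-\!\cdot m^--\kappa\bar c_1c_2,\\
c_2'&=c_1^2-\kappa\bar c_2c_3,\\
\beta_kc_k'&=c_{k-1}^2-\bar c_kc_{k+1}\qquad(3\le k\le n),\\
m'&=i\Delta m+f\mathbf e-\mu\kappa^3c_1^+\bar m .
\end{aligned}\tag3$$
Here $f=e^{-iR\tau/2}c_n^2$, $\;c_{n+1}=e^{iR\tau/2}\,\bar{\mathbf e}\cdot m$, and $(\Delta m)_\alpha=\Delta_\alpha m_\alpha$. Superscripts $-$ and $+$ refer to the previous and next block. Absent variables are zero.

For block $j$, define
$$\tilde E_j=\kappa|c_2|^2+\kappa^2\Big(\sum_{k=3}^n\beta_k|c_k|^2+\|m\|^2\Big),\qquad E_j=|c_1|^2+\tilde E_j,\qquad X_j=\mu^j\sqrt{E_j}.$$
The *size* of a state is the norm $\sum_jX_j$.

### 4.2 Propagation of a Pulse

The pulse that we propagate is
$$\sigma=\frac1{1+e^{-\tau}},\qquad a_1=\sqrt{1+i}\;\sigma^{(1+i)/2}(1-\sigma)^{1/2},\qquad a_2=\sigma^{1+i},\qquad q=a_1'.$$
Note that $a_2'=a_1^2$. The function $q$ is analytic and $O(e^{-|\operatorname{Re}\tau|/2})$ on $|\operatorname{Im}\tau|\le1$. Hence $\hat q(r)$ is analytic and $O(e^{-|\operatorname{Re}r|})$ on $|\operatorname{Im}r|\le1/4$.

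With $\tau_e=P+L/\mu$, we have $\tau_{j+1}=\mu(\tau_j-\tau_e)$. Fourier inversion gives
$$q(\mu(\tau-\tau_e))=P\int\Gamma(\Delta)e^{2i\Delta\tau}d\Delta,\qquad\Gamma(\Delta)=\frac{\hat q(2\Delta/\mu)\,e^{-2i\Delta\tau_e}}{\pi\mu P}.\tag4$$
Restricting the integral to $|\Delta|\le R/10$ changes the right side by $O(e^{-L^2/5})$.

**The source.** Define $\chi^0$ by $\chi^0d\nu=\Gamma\,1_{|\Delta|\le R/10}\,d\Delta$. For block $0$, put $m^\circ_\alpha=e^{i\Delta_\alpha\tau_0}(\sqrt{\nu_\alpha\chi^0_\alpha},0)$. By (2) and (4),
$$\|m^\circ\|\le1,\qquad|P\,m^\circ\cdot m^\circ-q(\tau_1)|\le\Lambda\zeta\quad\text{during stage 1}.\tag5$$
The *source state*, at $s=0$, has $m=m^\circ$ in block $0$ and is zero elsewhere.

**Approximate solutions.** An *approximate solution* is a Lipschitz path on $[0,\bar s]$, with $\bar s\le s_{N+1}$, that starts within size $\zeta$ of the source state and satisfies (3) almost everywhere up to two perturbations. During stage $j$, its $s$-derivative may contain:

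- a forcing term of size at most $\zeta\mu^{2j}$;
- a diagonal linear term with nonpositive real part, acting on blocks $j+2$ and higher.

For a continuous signal $f$ on $[-L,P/2]$, define the *misfit*
$$\mathrm{Mis}(\chi,f)=\max_{P/2\le\tau\le P+1}\Big|P\iint_{[-L,P/2]^2}K_\chi(2\tau-r-r')f(r)f(r')\,dr\,dr'-q(\mu(\tau-\tau_e))\Big|.$$
An approximate solution is *tuned* if, for each $1\le j\le N$ with $\tau_j(\bar s)\ge P/2$, the signal $f_j$ of block $j$ satisfies
$$\mathrm{Mis}(\chi^j,f_j)\le\min_{\chi\in\mathcal D}\mathrm{Mis}(\chi,f_j)+\zeta .$$

**Proposition 1 (Propagation).** *Let $n$ exceed an absolute constant, and let $N$ be arbitrary. On its interval of definition, a tuned approximate solution has size at most $2\mu^j$ during stage $j$. Moreover, block $j$ has $|c_1|\ge1/2$ when $\tau_j=0$, for $1\le j\le N$.*

*Proof sketch.* The input $q$ makes $(c_1,c_2)$ follow $(a_1,a_2)$. The remaining scalar variables relax quickly and multiply the phase of $c_2$ by $R$. Since the frequency of $a_2$ varies in time, the spectrum of $f$ fills a band of width proportional to $R$. Some design therefore keeps the memory almost silent during stage $j$ and then emits $q(\tau_{j+1})$. The tuned design does essentially as well, so errors do not accumulate. Appendix B gives the full proof.

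## 5 Slow Last-Iterate Convergence of ExRM⁺ and SPRM⁺

We now realize (3) in a matrix game. Omitted proofs are in Appendix C.

Fix a step size rule $\eta=\eta(d)\in(0,1]$ with $1/\eta$ polynomially bounded. This includes the step sizes $1/(\sqrt2L_F)$ and $1/(8L_F)$ of Cai et al. [2025a], where $L_F=\sqrt6\,d$ when $\|A\|_{op}=1$.

From now on, $n$ is fixed, $N\to\infty$, and $O(\cdot)$ hides factors $C(n)\,\mathrm{poly}(N)$. Set
$$H=L^{40N},\qquad\delta=H^{-20},\qquad\Omega=\delta^{-3},\qquad\varepsilon=\delta^8(4R)^{-N}.$$

### 5.1 The Hard Instance

List the variables of (3) as *shells* $\xi_0,\xi_1,\dots$: first the memory of block $0$, then $c_1,\dots,c_n,m$ of block $1$, and so on. In time $s$, the system reads
$$\frac{d\xi_k}{ds}=iD_k\xi_k+\gamma_ke^{-i\psi_k}(\xi_{k-1}\cdot\xi_{k-1})\,\mathbf e_k-\gamma^*_{k+1}e^{i\psi_{k+1}}(\bar{\mathbf e}_{k+1}\cdot\xi_{k+1})\,\bar\xi_k ,\tag6$$
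with positive constants $\gamma_k,\gamma_k^*$. Scalar shells have $D_k=\psi_k=0$ and $\mathbf e_k=1$. The memory of block $j$ has $D_k=\mu^j\Delta$, $\psi_k=R\tau_j/2$ and $\mathbf e_k=\mathbf e$. Define scales and carrier phases by
$$\theta_0=H^2,\quad\theta_k=2\theta_{k-1}\sqrt{\gamma_k^*/\gamma_k},\qquad\vartheta_0=\Omega s,\quad\vartheta_k=2\vartheta_{k-1}+\psi_k .$$

Within a block, the ratios $\gamma_k^*/\gamma_k$ are
$$\kappa^3/P,\quad \kappa,\quad \kappa\beta_3,\quad \beta_4/\beta_3,\ \dots,\ \beta_n/\beta_{n-1},\quad 1/\beta_n .$$
Their product is $L^{-78}$, so each block multiplies $\theta_k$ by $4L^{-37}\mu$. Thus, for large $N$, every shell of block $j$ satisfies
$$H\mu^j\le\theta_k=O(H^2\mu^j).\tag7$$

**Modes.** Create one mode $\alpha$ for each coordinate of each shell $k$, with
$$\omega_\alpha=\varepsilon\Omega_\alpha,\qquad\Omega_\alpha=\frac{d\vartheta_k}{ds}+(D_k)_{\alpha\alpha}=(1+o(1))2^k\Omega .$$
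The couplings of shell $k\ge1$ form the vector $\ell_k=-8\gamma_k^*\mathbf e_k/\theta_k$, and $\ell_0=0$. These modes have $\omega_\alpha=O(\delta^5)$ and $\ell_\alpha=O(1/H)$.

Add a *lifting mode* with $\omega_*=\varepsilon$ and $\ell_*=H^{-1/2}(1-i)$. Finally, add a *normalizing mode* with $\omega=\eta$ and $\ell=0$. Let $d-1$ be the total number of modes, so that $N\le d\le C(n)N$.

**The matrix.** Append a positive entry to $(\operatorname{Re}\ell_\alpha)_\alpha$ to obtain a vector of norm $\sqrt d$. Let the $U_\alpha$ be the first $d-1$ columns of the Householder reflection taking this vector to $\mathbf 1$. Define the $V_\alpha$ in the same way from $(-\operatorname{Im}\ell_\alpha)_\alpha$, and set
$$A=\eta^{-1}\sum_\alpha\omega_\alpha U_\alpha V_\alpha^\top .$$
This matrix has the prescribed couplings, depends continuously on the designs, and satisfies $\|A\|_{op}=1$.

The left kernel of $A$ is spanned by $\mathbf 1_x=\mathbf 1-\sum_\alpha(\operatorname{Re}\ell_\alpha)U_\alpha=\mathbf 1+O(H^{-1/2})$, and the right kernel is similar. The normalized kernel vectors form a fully mixed equilibrium $z^\star$. It is unique, because every optimal strategy must then lie in the corresponding kernel.

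**The initial point.** Write $u_\alpha=\langle U_\alpha,u\rangle$ and $v_\alpha=\langle V_\alpha,v\rangle$. Set $u_*=-v_*=\delta$. In shell $0$, set $i\Omega_\alpha(u_\alpha+iv_\alpha)$ equal to $\theta_0$ times the corresponding coordinate of the source state. Set all other modes to zero, and choose the kernel components so that $S_x=S_y=1$. Then $z^{\rm init}\in\mathcal Z$ and $\|z^{\rm init}-z^\star\|=O(\delta)$.

In the free run, the normalizing mode remains exactly zero. We may therefore delete it from $A$ when analyzing that run, and Lemma 2 applies.

### 5.2 The Lower Bound

Define slow time along the free run by $s^0=0$ and $s^{t+1}=s^t+\varepsilon h_t$. Let
$$W(s)=\frac{\varepsilon H^3}{s_\infty-s},\qquad s_\infty=\lim_js_j<\frac1{100}.$$
During stage $j$, $W$ equals $\varepsilon H^3\mu^j$ up to factors depending only on $n$.

**Lemma 3 (The free run follows the cascade).** *For large $N$, there are designs such that $\|G(z^t)\|\le W(s^t)$ whenever $s^t\le s_{N+1}$, and $\|G(z^t)\|\ge\varepsilon H\mu^N/3$ at some iteration of stage $N$.*

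**Lemma 4 (No projection is active).** *For these designs, the free run agrees with the projected algorithm up to every $z^t$ with $s^t\le s_{N+1}$.*

These two lemmas give the main result.

**Theorem 1 (Rebound of the duality gap).** *Fix $c\in(0,1)$, one of ExRM⁺ and SPRM⁺, and a step size rule $\eta(d)\in(0,1]$ with $1/\eta(d)$ polynomially bounded. There is a constant $C_c$ with the following property. For every sufficiently large $T$, there exist*

- *a $d\times d$ game with $d\le C_c\log T$, $\|A\|_{op}=1$, and a unique, fully mixed equilibrium, and*
- *an initial point in $\mathcal Z$ within distance $d^{-10}$ of the uniform profile,*

*such that*
$$\mathrm{DualityGap}(g(z^t))\le1/T\quad\text{for all }t\le T,$$
$$\mathrm{DualityGap}(g(z^t))\ge T^{-c}\quad\text{for some }t\in[T,T^2].$$

*Proof.* Choose $n$ large enough for Proposition 1 and such that $38400\log_2n\le cn$. Let $N=\lceil(\log_2T)/n\rceil$, and use the designs of Lemma 3. Section 5.1 gives the claims about $d$, $A$ and $z^{\rm init}$. By Lemma 4, it suffices to consider the free run.

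Stage 1 lasts at least $s_2/(2\varepsilon)\ge(4R)^N\ge T$ iterations. By (1), the gap during this stage is $O(\varepsilon H^3/\eta)\le(4R)^{-N}\le1/T$.

At the iteration supplied by Lemma 3,
$$\|F(z^t)\|\ge\varepsilon H\mu^N/3=\delta^8H(4L^2)^{-N}/3 .$$
The factor $H(4L^2)^{-N}$ exceeds every polynomial in $d$. So (1) bounds the gap below by $\delta^8=n^{-19200N}\ge T^{-c}$. This iteration comes after stage 1 and satisfies $t\le1/\varepsilon=n^{19200N}2^{(n+1)N}\le T^2$. ∎

**Corollary 1.** *For these algorithms and step sizes, there are no $c>0$ and $B(d)=2^{o(d)}$ such that $\mathrm{DualityGap}(g(z^t))\le B(d)\,t^{-c}$ for all $d$, all $d\times d$ games with $\|A\|_{op}=1$, all initial points in $\mathcal Z$, and all $t\ge1$.*

*Proof.* We may assume $c<1$. Theorem 1 with exponent $c/2$ would give $T^{c/2}\le B(d)=T^{o(1)}$, a contradiction. ∎

## 6 Conclusions

The best-iterate guarantees of ExRM⁺ and SPRM⁺ do not extend to the last iterate, even with a smaller exponent and a subexponential dependence on the dimension. The obstruction is the normalization of the regret vectors, which EG and OG do not perform.

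Our games grow logarithmically with $T$, so the result does not exclude rates whose exponent depends on $d$, or linear rates that depend on the game. The initial point is nearly but not exactly uniform, and restarted variants are not covered. The constants are very large and the designs come from a fixed-point theorem, so the result does not predict behavior on typical instances.

## Appendix A: Proofs for Section 3

*Proof of Lemma 2.* Write $B=\eta A$ and $\phi=x^\top By$, so that $G_x=-By+\phi\mathbf 1$ and $G_y=B^\top x-\phi\mathbf 1$. Then
$$\langle G_x,x\rangle=\langle G_y,y\rangle=0,\qquad\langle G_x,x^\star\rangle=\phi=-\langle G_y,y^\star\rangle .$$
Thus $\langle G(z),z-z^\star\rangle=0$. On the ball of radius $1/(4d)$ about $z^\star$, the map $G$ is $O(\delta^5)$-Lipschitz. By Lemma 1, the run projected onto this ball stays within $O(\delta)$ of its center, so it is the free run.

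Consequently $S_x,S_y=1+O(\delta)$ and $\phi=\langle G_x,x^\star-x\rangle=O(\delta W)$. The part of $G_x$ orthogonal to all $U_\alpha$ is $O(|\phi|)$, and
$$\langle U_\alpha,G_x\rangle=-\omega_\alpha\langle V_\alpha,v\rangle/S_y+O(|\phi|),\qquad\langle V_\alpha,v\rangle=O(\delta).$$
The analogous statements hold for $G_y$. This proves item 1.

For item 2, let $\|G(z)\|\le W$ and $z'=z+(p,q)$, where $(p,q)=G(z)+O(\delta W)$. Primes denote values at $z'$. Direct substitution gives the exact identities
$$\begin{aligned}
G_x'&=-Bq/S_y'+(S_y/S_y')(G_x-\phi\mathbf 1)+\phi'\mathbf 1,\\
G_y'&=B^\top p/S_x'+(S_x/S_x')(G_y+\phi\mathbf 1)-\phi'\mathbf 1,\\
\phi'-\phi&=-\langle p,G_x\rangle/S_x'+\langle q,G_y'\rangle/S_y .
\end{aligned}$$
With $b=b(z)$, the last expression is $-\operatorname{Re}(b\cdot b)+O(\delta W^2)$.

Now take inner products with $U_\alpha,V_\alpha$ and multiply by the weights defining $b_\alpha(z')$. The coefficient of $\operatorname{Re}b_\alpha$ is
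$$\Big(\frac{S_x'S_y}{S_xS_y'}\Big)^{1/4}=1+\tfrac14\mathbf 1^\top(p-q)+O(\delta W)=1+\tfrac14\operatorname{Re}(\bar\ell\cdot b)+O(\delta W),$$
and the coefficient of $\operatorname{Im}b_\alpha$ is its reciprocal. Therefore
$$b_\alpha(z')=b_\alpha+ih\omega_\alpha[p,q]_\alpha+\mathcal B_\alpha(b)+O(\delta W^2),\tag8$$
where $h=(S_xS_y)^{-1/2}$, and $[p,q]$ is defined like $b(z)$ with $(p,q)$ in place of $G(z)$.

Put $r=h_t\omega_\alpha$. For ExRM⁺, applying (8) to the half step gives $[G(z^{t+1/2})]_\alpha=(1+ir)b_\alpha+O(W^2)$. Applying it to the full step proves item 2.

For SPRM⁺, the free run satisfies $z^{t+1}=z^t+2G(z^t)-G(z^{t-1})$. Hence
$$b_\alpha(z^{t+1})=(1+2ir)b_\alpha(z^t)-ir\,b_\alpha(z^{t-1})+\mathcal B_\alpha(b(z^t))+O(\delta W^2).$$
Item 2 follows from $\lambda_++\lambda_-=1+2ir$, $\;\lambda_+\lambda_-=ir$, and $h_{t+1}-h_t=O(W)$. ∎

## Appendix B: Proofs for Section 4

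We prove Proposition 1 by induction over the stages.

### B.1 The Induction Hypothesis

The internal cubic terms cancel when we differentiate $E_j$ and $\tilde E_j$. Apart from the forcing, and because the diagonal perturbation cannot increase these energies, we obtain
$$\frac{dX_j}{ds}\le\mu^2P\kappa^{-2}X_{j-1}^2+\kappa^3X_jX_{j+1},\qquad\frac{d\sqrt{\tilde E_j}}{d\tau_j}\le\sqrt\kappa\,|c_1|^2+\mu\kappa^3|c_1^+|\sqrt{\tilde E_j}.\tag9$$

Fix a stage $j$ and write $\tau=\tau_j$. Unmarked variables belong to block $j$. Define
$$\Theta_k=\mu^{k-j}\sum_{i\le j-k}X_i\quad(k=1,2,3),\qquad Z=\mu\sqrt{\tilde E_{j+1}}+\mu^{-j}\sum_{i\ge j+2}X_i .$$
The induction hypothesis has three parts.

- **(H1)** At $\tau=-L$, we have $\Theta_k\le2^k$.
- **(H2)** At $\tau=-L$, we have $|c_1|\le e^{-L/3}$ and $\sqrt{\tilde E_j}+\mu^{-j}\sum_{i>j}X_i\le e^{-L/2}$.
- **(H3)** During stage $j$, as long as $E_{j-1}\le16$ and $E_j\le1$,
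$$|P\,m^-\!\cdot m^--q(\tau)|\le e^{-L/3}+36P\kappa\int_{-L}^\tau|c_1| .$$

For $j=1$, (H1) and (H2) hold by the choice of the source state. We verify (H3) for $j=1$ together with the induction step in B.5.

For $j\ge1$, let
$$J^\circ_\alpha(\tau)=\int_{-L}^\tau e^{i\Delta_\alpha(\tau-r)}f(r)\,dr,\qquad m^\circ_\alpha=\sqrt{\nu_\alpha}\,J^\circ_\alpha e_\alpha .$$
By (H2) and variation of constants, throughout stages $j$ and $j+1$,
$$\|m-m^\circ\|\le\Lambda e^{-L/2}+\mu\kappa^3\int_{-L}^\tau|c_1^+|\,\|m\| .\tag{10}$$

Since $|\chi_\alpha|\le1/2$, we can write uniquely $m_\alpha=\sqrt{\nu_\alpha}(J_\alpha e_\alpha+I_\alpha\bar e_\alpha)$. We give $J$ and $I$ the norm $\|J\|^2=\sum\nu_\alpha|J_\alpha|^2$. Then $\|J\|+\|I\|\le C\|m\|$.

Consider the bounds
$$\Theta_k\le2^{k+1},\quad E_j\le1,\quad|c_2|\le2,\quad\max_{3\le k\le n+1}|c_k|\le2^{C_1}+1,\quad|c_1^+|+\|I\|\le e^{-L/3},\quad Z\le e^{-L/3},\tag{11}$$
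where $C_1$ is defined below. They hold strictly at $\tau=-L$. We work on the maximal initial interval of the stage on which they hold, and show that they all remain strict there. By continuity, they then hold throughout the stage.

### B.2 Frequency Multiplication

Let $p_n=2$ and $p_{k-1}=2/(1+p_k)$. Then $p_k\in[2/3,2]$ and $|p_{k-1}-1|\le\frac35|p_k-1|$. Hence $\prod_k\max(p_k,1/p_k)\le C_1$ for an absolute constant $C_1$.

Put $\Psi_k(z)=|z|^{p_k}(z/|z|)^2$, with $\Psi_k(0)=0$, and $\beta_*=\beta^{1/(2C_1)}$.

**Lemma 5.** *For $2\le k\le n$, we have $|c_{k+1}-\Psi_k(c_k)|\le\beta_*$. Moreover, $|c_{k+1}-\Psi_k\circ\dots\circ\Psi_2(z)|\le R^{-2}$ whenever $|z-c_2|\le\beta_*$.*

*Proof.* By (11), $|c_k'|\le C/\beta_k$ for $2\le k\le n$, and so $|f'|\le C/\beta_n$. By (2), (10) and (11),
$$\bar{\mathbf e}\cdot m=\int_{-L}^\tau\beta_{n+1}^{-1}e^{-(\tau-r)/\beta_{n+1}}f(r)\,dr+O(\Lambda e^{-L/3})=f(\tau)+O(\beta^8).$$
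Here we used $|f(-L)|\le\Lambda e^{-L}$. Thus $|c_{n+1}-\Psi_n(c_n)|\le\beta$.

Suppose that $|c_{k+1}-\Psi_k(c_k)|\le\epsilon$ throughout the interval, where $k\ge3$ and $\beta\le\epsilon\le1$. Write $p=p_k$. Fix a time $\bar\tau$ and let $z=\Psi_{k-1}(c_{k-1}(\bar\tau))$, so that $|z|^pz=c_{k-1}(\bar\tau)^2$. On the window $[\bar\tau-\beta_k\beta^{-4},\bar\tau]\cap[-L,\infty)$, the variable $c_{k-1}$ changes by $O(\beta^4)$.

Let $D=|c_k-z|$ and $Q=\max(|c_k|,|z|)\in[D/2,C]$. The elementary inequality
$$\operatorname{Re}\big[(|c_k|^pc_k-|z|^pz)\,\overline{(c_k-z)}\big]\ge\tfrac12(|c_k|^p+|z|^p)D^2$$
gives, on this window,
$$\beta_kD'\le-\tfrac12Q^pD+\epsilon Q+C\beta^4 .$$
Suppose $D\ge C'\epsilon^{1/\max(1,p)}$, for a suitable absolute constant $C'\ge2$. Then $\epsilon Q\le\frac14Q^pD$ and $Q^pD\ge\beta^3$, so $\beta_kD'\le-\beta^3/8$.

A window of full length therefore forces $D$ down to this threshold, and $D$ cannot exceed it afterwards. If the window is truncated at $-L$, then (H2) gives $|z|\le(C\beta^4)^{2/3}$, so $D$ starts below the threshold. In both cases,
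$$|c_k-\Psi_{k-1}(c_{k-1})|\le C'\epsilon^{1/\max(1,p)}\quad\text{at }\bar\tau.$$
Downward induction bounds all these errors by $C^n\beta^{1/C_1}$.

On bounded sets, $\Psi_k$ is uniformly Hölder with exponent $\min(1,p_k)$. Errors of size $\beta_*$ therefore accumulate to at most $C^n\beta_*^{1/C_1}$ under composition. None of these constants depends on $C_0$, so a large $C_0$ gives both claims. ∎

In particular, $|c_k|\le2^{C_1}+R^{-2}$ for $3\le k\le n+1$, which improves the corresponding bound in (11).

### B.3 The Current and Earlier Blocks

Put $\rho=\max(\sigma,e^{-L/4})$. This function is nondecreasing, and $|a_1|+|q|\le C\sqrt\rho$. By (H3),
$$|c_1'-q|\le2e^{-L/3}+C\kappa P^2\sup_{[-L,\tau]}|c_1| .$$
Since $\kappa P^3=P^{-2}$, integration first gives $\sup_{[-L,\tau]}|c_1|\le C\sqrt\rho$, and then
$$|c_1-a_1|+|c_1'-a_1'|\le CP^{-2}\sqrt\rho .\tag{12}$$
It follows that $|c_2'-a_2'|\le CP^{-2}\rho+C\kappa|c_2|$. The same argument yields $|c_2-a_2|\le C\rho/P$, so $|c_2|<2$.

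By (9), $\sqrt{\tilde E_j}\le CP\sqrt\kappa$. Since $\max|a_1|=|a_1(0)|=2^{-3/4}$, we obtain $E_j<1$ and $|c_1(0)|\ge1/2$.

For the earlier blocks, sum (9) over $i\le j-k$. Bound the squared terms using $\Theta_{k+1}$ when $k\le2$, and using $\Theta_3$ when $k=3$. This gives
$$\Theta_k'\le CP\kappa^{-2}/\mu+C\kappa^3+\mu^3\zeta ,$$
and hence $\Theta_k\le2^k+1$.

### B.4 The Memory Reproduces the Pulse

**Lemma 6.** *If (11) holds on $[-L,P/2]$, then $\min_{\chi\in\mathcal D}\mathrm{Mis}(\chi,f)\le\Lambda\zeta$.*

*Proof.* Restrict $f$ to $[-L,P/2]$. We first prove that
$$|\hat f(\Delta)|\ge R^{-1/2}/C\qquad\text{for }|\operatorname{Re}\Delta|\le R/10,\quad-1/L\le\operatorname{Im}\Delta\le0.\tag{13}$$

Let $\tilde c$ solve $\tilde c'=c_1^2-\kappa|\tilde c|^{p_2}\tilde c$, with $\tilde c(-L)=c_2(-L)$. The map $z\mapsto|z|^{p_2}z$ is monotone, so Lemma 5 gives
$$|\tilde c-c_2|\le2P(2\kappa\beta_*+\Lambda\zeta)\le\beta_* .$$
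With $\bar p=\prod_{k=2}^np_k\in[1/C_1,C_1]$, Lemma 5 then gives
$$f=|\tilde c|^{\bar p}\,e^{iR(\arg\tilde c-\tau/2)}+O(R^{-2}).$$
By (12) and the argument of B.3, $\tilde c-a_2$ and its first two derivatives are $O(\rho/P)$. On $[-L/4,P/2]$ we have $\rho\le2\sigma$. On that interval, $\log\tilde c-(1+i)\log\sigma$ and its first two derivatives are therefore $O(1/P)$. For $\tau\le-L/4$, we have $f=O(R^{-2})$.

Write $\Delta=Rr_1-ir_2$. Then
$$\hat f(\Delta)=\int_{-L/4}^{P/2}\mathcal A\,e^{iR\Xi}\,d\tau+O(PR^{-2}),\qquad\mathcal A=|\tilde c|^{\bar p}e^{-r_2\tau},\qquad\Xi=\arg\tilde c-(\tfrac12+r_1)\tau .$$
The phase satisfies
$$\Xi'=\tfrac12-\sigma-r_1+O(1/P),\qquad\Xi''=-\sigma(1-\sigma)+O(1/P).$$
Both $\mathcal A$ and $\Xi'$ have bounded supremum and total variation. On $[-1,1]$, we have $\Xi''\le-1/6$ and $\mathcal A\ge1/C$, and $\Xi'$ has exactly one zero $\tau_*$. Outside $[-1,1]$, we have $|\Xi'|\ge1/10$.

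Fix $Q\ge1$. Integration by parts bounds the contribution of $|\tau-\tau_*|\ge QR^{-1/2}$ by $CR^{-1/2}/Q$. As $n\to\infty$, uniformly in $\Delta$, the remaining contribution has modulus
$$R^{-1/2}\Big(\mathcal A(\tau_*)\Big|\int_{-Q}^Qe^{-i\sigma'(\tau_*)r^2/2}dr\Big|+o(1)\Big).$$
The complete Fresnel integral is nonzero, so a large absolute $Q$ proves (13).

Now define $\chi$ by
$$\chi\,d\nu=\Gamma\,\hat f^{-2}\,1_{|\Delta|\le R/10}\,d\Delta .$$
By (13), $|\chi|\le CR/(\mu P)=C/L\le1/2$. By (2) and (4), its cell averages have misfit at most $\Lambda\zeta$.

It remains to bound $K_\chi(r)$ for $|r|\le7P/4$. The function $\Gamma\hat f^{-2}e^{i\Delta r}$ is analytic on the rectangle in (13), so we may move the contour to its other three sides. Since $r-2\tau_e\le-P/4$, the lower side contributes $O(Re^{-L^2/4})$, and the vertical sides contribute $O(e^{-L^2/5})$. The sum is at most $\zeta/2$. By (2), the cell averages belong to $\mathcal D$. ∎

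For the tuned design $\chi^j$, we have
$$m^\circ\cdot m^\circ=\iint_{[-L,\tau]^2}K_{\chi^j}(2\tau-r-r')f(r)f(r')\,dr\,dr'.$$
Let $\tau\le P+1$. The kernel has modulus at most $\zeta$ if $\tau\le P/2$ or $\max(r,r')>P/2$. Also, $|q(\tau_{j+1})|\le\zeta$ for $\tau\le P/2$, and $|f|\le\Lambda$ while $E_j\le16$. Lemma 6 and tuning therefore give
$$|P\,m^\circ\cdot m^\circ-q(\tau_{j+1})|\le\Lambda\zeta .\tag{14}$$
This holds on the interval where (11) is assumed. Once stage $j$ is complete, it also holds during stage $j+1$ as long as $E_j\le16$.

### B.5 The Later Blocks and the Induction Step

Up to forcing of norm $\Lambda\zeta$, the memory equation is
$$J'=i\Delta J+f-\mu\kappa^3c_1^+\bar I,\qquad I'=i\Delta I-\mu\kappa^3c_1^+\bar J .$$
Moreover,
$$m\cdot m=\sum_\alpha\nu_\alpha\big(\chi_\alpha J_\alpha^2+2J_\alpha I_\alpha+\bar\chi_\alpha I_\alpha^2\big).$$
By (H2) and (11), $\|J-J^\circ\|\le\Lambda e^{-L/2}$. During stage $j$ we have $\tau_{j+1}\le-L$, so (14) gives $|\sum\nu_\alpha\chi_\alpha J_\alpha^2|\le\Lambda e^{-L/2}$.

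Set $Y^2=\|I\|^2+\frac{\kappa^3}{2P}|c_1^+|^2$. In its derivative, the two terms containing $\sum\nu_\alpha J_\alpha I_\alpha$ cancel, as in the Manley–Rowe relations. Hence
$$(Y^2)'\le\Lambda Y\Big(\Big|\sum\nu_\alpha\chi_\alpha J_\alpha^2\Big|+\|I\|^2+|c_1^+|Z+\zeta\Big)\le\Lambda e^{-L/2}\,Y .$$
It follows that $|c_1^+|+\|I\|\le\Lambda e^{-L/2}$. By (9), $Z'\le\Lambda(|c_1^+|+Z)^2+\zeta$, so $Z\le2e^{-L/2}$. All bounds in (11) are now strict.

Thus (11) holds throughout stage $j$, and it implies that the size is at most $2\mu^j$. The bounds on $c_1^+$ and $Z$ give (H2) for stage $j+1$. The new $\Theta_{k+1}$ is the old $\Theta_k$, and the new $\Theta_1$ is at most $1+4/\mu$. This gives (H1).

Finally, consider stage $j+1$, as long as $E_j\le16$ and $E_{j+1}\le1$. Then $\|m\|\le4/\kappa$, and (10) gives
$$\|m-m^\circ\|\le\Lambda e^{-L/2}+4\kappa^2\int_{-L}^{\tau_{j+1}}|c_1^+|\le1,$$
where the integral is in the local time of block $j+1$. Therefore $|m\cdot m-m^\circ\cdot m^\circ|\le(9/\kappa)\|m-m^\circ\|$. Together with (14), this proves (H3) for stage $j+1$. The same argument for block $0$, with (5) in place of (14), proves (H3) for stage 1. This completes the proof of Proposition 1. ∎

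## Appendix C: Proofs for Section 5

### C.1 Proof of Lemma 3

**Choosing the designs.** For $r\in[0,1]$, interpolate the free run by
$$\varepsilon\,\tilde b_\alpha(s^t+r\varepsilon h_t)=\lambda^rb^t_\alpha+r(b^{t+1}_\alpha-\lambda b^t_\alpha),\qquad\lambda=\lambda(h_t\omega_\alpha).$$
Let $\tilde f_j$ be the signal of block $j$ computed from the shell values $e^{-i\vartheta_k}\tilde b_k/\theta_k$. Set $\chi^{N+1}=0$. Then $\tilde f_j$ depends continuously on $(\chi^1,\dots,\chi^N)$ in the uniform norm on $[-L,P/2]$.

By Berge's maximum theorem, the correspondence
$$(\chi^1,\dots,\chi^N)\longmapsto\prod_{j=1}^N\operatorname*{argmin}_{\chi\in\mathcal D}\mathrm{Mis}(\chi,\tilde f_j)$$
on the compact convex set $\mathcal D^N$ has a closed graph. Its values are nonempty and convex, because the misfit is convex in $\chi$. Kakutani's theorem gives a fixed point, as in the classical existence proofs for equilibria [Debreu, 1952]. We use these designs.

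**A differential equation.** Let $\bar t$ be maximal subject to $s^{\bar t}\le s_{N+1}$ and $\|G(z^t)\|\le W(s^t)$ for all $0\le t\le\bar t$. It exists because $G(z^{\rm init})$ and $G(z^0)$ are $O(\varepsilon H^2)$. Note that $W=O(\delta^7)$ on $[0,s_{N+1}]$.

Put $\tilde W=W/\varepsilon$. On $[0,s^{\bar t}]$, Lemma 2 gives
$$\frac{d\tilde b_\alpha}{ds}=(i\Omega_\alpha+r_\alpha(s))\,\tilde b_\alpha+\mathcal B_\alpha(\tilde b)+O(\delta\tilde W^2),\qquad|\tilde b_\alpha|=O(\delta(\Omega_\alpha+\tilde W)),\qquad\|\tilde b\|=O(\tilde W).$$
Here $\operatorname{Re}r_\alpha\le0$ and $|r_\alpha|=O(\varepsilon\Omega_\alpha^2)=O(\delta\Omega_\alpha)$. The lifting mode is $O(\delta\tilde W)$, so its contributions can be absorbed in the error.

**Removing nonresonant terms.** The polynomial $\mathcal B_\alpha(b)$ is a sum of multiples of $b_{\alpha'}\bar b_\alpha$, $\;\bar b_{\alpha'}\bar b_\alpha$, $\;b_{\alpha'}^2$ and $\bar b_{\alpha'}^2$. Their frequencies differ from $\Omega_\alpha$ by
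$$D=\pm\Omega_{\alpha'}-2\Omega_\alpha\qquad\text{or}\qquad D=\pm2\Omega_{\alpha'}-\Omega_\alpha .$$
Call $b_{\alpha'}\bar b_\alpha$ *resonant* if $\alpha'$ lies one shell above $\alpha$. Call $b_{\alpha'}^2$ resonant if $\alpha'$ lies one shell below $\alpha$.

Every other monomial $\mathcal M$ has $|D|\ge\frac14\max(\Omega_\alpha,\Omega_{\alpha'})$. Evaluated at $\tilde b$, each of its two factors is both $O(\tilde W)$ and $O(\delta(|D|+\tilde W))$. Therefore
$$\mathcal M=O\big(\delta\tilde W(|D|+\tilde W)\big),\qquad\Big(\frac d{ds}-i\Omega_\alpha-r_\alpha\Big)\mathcal M=iD\mathcal M+O\big(\delta\tilde W^2(|D|+\tilde W)\big).$$
Since $0\le d\tilde W/ds\le\tilde W^2$, it follows that
$$\frac{\mathcal M}{iD+\tilde W}=O(\delta\tilde W),\qquad\Big(\frac d{ds}-i\Omega_\alpha-r_\alpha\Big)\frac{\mathcal M}{iD+\tilde W}=\mathcal M+O(\delta\tilde W^2).$$
Subtract these quotients from $\tilde b_\alpha$. The resulting vector $b^\sharp=\tilde b+O(\delta\tilde W)$ satisfies, shell by shell,
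$$\frac{db_k^\sharp}{ds}=\operatorname{diag}(i\Omega_\alpha+r_\alpha)\,b^\sharp_k-\tfrac12(b^\sharp_{k-1}\cdot b^\sharp_{k-1})\,\ell_k+\tfrac18(\bar\ell_{k+1}\cdot b^\sharp_{k+1})\,\overline{b^\sharp_k}+O(\delta\tilde W^2).$$

**Identifying the cascade.** Put $\xi_k=e^{-i\vartheta_k}b^\sharp_k/\theta_k$. By the definitions of $\theta_k$, $\vartheta_k$ and $\ell_k$, the last equation becomes (6), apart from the terms $r_\alpha$ and the error.

During stage $j$, the modes in blocks up to $j+1$ have
$$|r_\alpha|=O(\delta^2(4R)^{2j-N})=O(\delta^2H\mu^j)=O(\delta\tilde W),$$
so these terms join the error. By (7), the total forcing has size $O(\delta H^5\mu^{2j})\le\zeta\mu^{2j}$. The initial state differs from the source state by size $O(\delta H^2)\le\zeta$.

In stage $j$, the signals satisfy $|\tilde f_j|=O(H^4)$ and $|f_j-\tilde f_j|=O(\delta H^4)$. Their misfits thus differ by $O(\delta H^8)\le\zeta/2$, uniformly over $\mathcal D$. Hence $\xi$ is a tuned approximate solution on $[0,s^{\bar t}]$.

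Proposition 1 and (7) give $\|G(z^{\bar t})\|=O(W/H)$. One further step changes $G$ by $O(\delta^5W)$. The maximality of $\bar t$ therefore forces $s^{\bar t+1}>s_{N+1}$.

At $\tau_N=0$, Proposition 1 and (7) give $\|b^\sharp\|\ge H\mu^N/2$. The preceding iteration has $\|G(z^t)\|\ge\varepsilon H\mu^N/2-O(\delta W)\ge\varepsilon H\mu^N/3$. ∎

### C.2 Proof of Lemma 4

All points of the free run are within $O(\delta)$ of $z^\star$, so their entries are positive. We prove that $S_x\ge1$. The proof for $S_y$ is the same.

Every generated point has the form $z=z^{\rm init}+\sum_{i=1}^kG(z_i)$. Here $z_i$ is an earlier point, within $O(W(s^{i-1}))$ of both $z^{i-1}$ and the preceding partial sum. Put $r=\varepsilon k\le1/50$ and $\Phi=\sum_i\phi(z_i)$.

The component of $u$ along $\mathbf 1_x$ has changed by $\Phi\mathbf 1_x$. Since $G_x(z_i)$ is orthogonal to the $u$-part of $z_i$, the quantity $\|u\|^2$ has changed by $O(\sum_iW(s^{i-1})^2)=O(\delta^2)$. The component along $\mathbf 1_x$ has length about $d^{-1/2}$, and all other components are $O(\delta)$. Hence $\Phi=O(\delta^2)$.

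The lifting mode satisfies
$$u_*-\delta=-\varepsilon\sum_i\frac{v_*(z_i)}{S_y(z_i)}+H^{-1/2}\Phi,\qquad v_*+\delta=\varepsilon\sum_i\frac{u_*(z_i)}{S_x(z_i)}-H^{-1/2}\Phi .$$
By induction, $u_*$ and $-v_*$ remain in $[\delta/2,2\delta]$. Consequently
$$S_x-1\ge\tfrac13H^{-1/2}\delta r-O(|\Phi|)-O(H^{-1})\max_\alpha|u_\alpha|,\tag{15}$$
where $\alpha$ ranges over the modes in shells $1,2,\dots$, all of which start at zero.

*Case 1: $r\ge s_2/2$.* The negative terms in (15) are $O(\delta^2+\delta/H)$. Since $s_2$ depends only on $n$, the positive term dominates.

In the remaining cases $W=O(\varepsilon H^3)$. Every mode has $\omega_\alpha(|u_\alpha|+|v_\alpha|)=O(W)$, so all modes in the shells have amplitude $O(H^3\delta^3)$. It follows that
$$\phi=\frac{\sum_\alpha\omega_\alpha u_\alpha v_\alpha}{S_xS_y}=O(\varepsilon\delta^2),\qquad\Phi=O(\delta^2r).$$

*Case 2: $\delta^{3/2}\le r<s_2/2$.* Then $|u_\alpha|=O(H^3\delta^{3/2}r)$, and the positive term in (15) dominates.

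*Case 3: $r<\delta^{3/2}$.* The modes in (15) have $b^0_\alpha=O(\varepsilon\delta^2)$. Lemma 2 and $|\lambda|\le1$ give, for $t<k$,
$$|b^t_\alpha|=O(\varepsilon\delta^2+kW^2)=O(\varepsilon H^6\delta^{3/2}).$$
The same bound holds for $\langle U_\alpha,G_x(z_i)\rangle$. Summing gives $|u_\alpha|=O(H^6\delta^{3/2}r)=O(H^{-4}\delta r)$, and the positive term dominates again.

Thus every generated point lies in $\mathcal Z_\ge$, and the projection leaves it unchanged. ∎
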